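\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\al}{\bar{\alpha}}
\newcommand{\diag}{\operatorname{diag}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\title{\bf The random fluid limit of AIMD scheduling\\ under renewal arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the AIMD (additive increase multiplicative decrease) scheduler of Vlahakis, Athanasopoulos and McLoone, which backs off whenever its batch queue empties. We ask whether its deterministic model is the limit of the same scheduler fed with many small random requests. For renewal arrivals and independent sizes, under moment and density assumptions, we show that the limit is instead a uniquely ergodic Markov chain, in which a clearance can set off a random burst of backoffs. The deterministic model gives the correct limiting queueing time in the batch queue exactly when the traffic meets a bounded-jitter condition, which Poisson traffic never does. In normalized units it predicts $(T^*)^2/12$, where $T^*$ is its cycle period. We prove that the true value is of order $T^*$, with constants depending only on the traffic. For exponential sizes it lies between $T^*/8$ and $T^*$ for every number of nodes and every tuning, and both constants are sharp. Last, we show that under Poisson arrivals the bursts synchronize the node queues of the limit model, and that a short guard interval restores the deterministic model.
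\end{abstract}

\section{Introduction}

Controllers for distributed computing systems are often designed on fluid models, in which a stream of requests is replaced by a continuous flow. The usual justification is the law of large numbers: if many requests arrive between control actions, their randomness should average out. This reasoning needs care when the control action is triggered by an empty queue, since a nearly empty queue responds to individual requests however heavy the traffic is.

Vlahakis, Athanasopoulos and McLoone \cite{VAM} proposed a scheduler of this kind, based on the AIMD algorithm \cite{CJ,CKSW}. Requests wait in a batch queue. Each computing node raises its admission rate linearly, and all nodes back off when the batch queue is cleared. For a constant flow, they prove convergence to a periodic regime, design a square-root resource allocation law, and calculate queueing times. They leave the analysis of random workloads to future work. Later papers treat peak-bounded workloads by switching methods \cite{VJAM}, cost-optimal tuning \cite{Ren1}, and bounded over-scheduling \cite{Ren2}. Poisson arrivals are assumed in \cite{Ren1}, but they enter the queue dynamics only through their rate.

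The question studied here is whether the deterministic model of \cite{VAM} is the limit of the scheduler with discrete requests, as the number of requests per deterministic cycle grows. We have not found this question in the literature, and the answer is in general negative. After a backoff the batch queue typically has positive drift, but it restarts with a single request. It may therefore empty again almost at once, with a probability that does not vanish in the limit. Such a false start takes no time on the fluid scale, yet it costs a full multiplicative decrease.

Our results hold for renewal traffic under the moment and density conditions of Assumption~\ref{ass}. We identify the limit and prove that it governs long-run averages (Theorem~\ref{thm:limit}). We determine exactly when the deterministic queueing time is correct. In all other cases it is too small, and the predicted load split is biased towards nodes with larger backoff parameters (Theorem~\ref{thm:dichotomy}). Our main estimate is that, in normalized units, the true queueing time in the batch queue is of the order of the \emph{square root} of the predicted one, for every tuning (Theorem~\ref{thm:sqrt}). The ratio of the two is thus unbounded over tunings. For exponential sizes and the tuning used in \cite{VAM}, it is exactly $729/169$. The bursts also have a useful effect: under Poisson arrivals they make the node queues of the limit model forget their initial conditions (Theorem~\ref{thm:sync}).

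Random fluid limits are known for polling systems \cite{FFZ} and random-access networks \cite{GBW}. Stochastic AIMD models with correlated, clustered or state-dependent backoffs appear in \cite{AAB,GRZ,WSYCS}. There the law of the backoffs is part of the model, whereas here it has to be derived from the queue. Our limit is an iterated function system with place-dependent probabilities \cite{BDEG}, and we adapt the standard coupling argument to probabilities that can vanish. We borrow from \cite{AAB} the idea of expressing throughput through the correlations of the cycle periods. The upper bound on queueing time rests on a theorem of Kaluza \cite{Kaluza}, which turns the dynamics of any number of nodes into a scalar recursion with nonnegative weights.

Sections~\ref{sec:notation} and~\ref{sec:def} fix the notation and the model. Admission control, resource allocation and queueing time are analysed in Sections~\ref{sec:aimd}, \ref{sec:alloc} and~\ref{sec:time}. Section~\ref{sec:example} evaluates the results on an example, and Section~\ref{sec:conclusion} concludes.

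\section{Notation}\label{sec:notation}

A prime denotes transposition, $\one$ is the vector of ones, and $I$ is the identity matrix. We write $x_+=\max(x,0)$ and use $\ind\{\cdot\}$ for indicators. The letter $C$ stands for finite constants that may change from line to line. A \emph{tuning} consists of growth rates $\alpha_i>0$ and backoff parameters $\beta_i\in(0,1)$, $i=1,\ldots,n$. We set
\[
a=\sum_i\alpha_i,\qquad \al=\alpha/a,\qquad B=\diag(\beta_1,\ldots,\beta_n),\qquad b=\max_i\beta_i .
\]
On $\R^n$ we use the inner product $\langle v,\tilde v\rangle=\sum_i v_i\tilde v_i/\al_i$ and its norm. Thus $\|\al\|=1$, $\langle v,\al\rangle=\one'v$, and $|\one'v|\le\|v\|$.

\section{Definitions and Basic Assumptions}\label{sec:def}

\subsection{Multi-queue system with discrete requests}

Request $j$ brings an amount of work $S_j$ to the batch queue, and the next request arrives $A_j/\lambda$ seconds later. While the batch queue is nonempty, node $i$ draws work from it at rate $u_i$, and $\dot u_i=\alpha_i$. As in \cite{VAM}, work is divisible among the nodes. When the batch queue empties, each $u_i$ is multiplied once by $\beta_i$. The nodes then pause until the next arrival. The model of \cite{VAM} has no such idle periods, and ours will vanish in the limit. The following is assumed throughout.

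\begin{assumption}\label{ass}
$(A_j)$ and $(S_j)$ are independent sequences of i.i.d.\ copies of positive random variables $A$ and $S$, such that
\begin{itemize}
\item[(A1)] $\E A=\E S=1$, $\E A^2<\infty$ and $\E S^4<\infty$;
\item[(A2)] either $S$ has a bounded density, or $S\equiv1$ and $A$ has a bounded density.
\end{itemize}
\end{assumption}

The second case of (A2) keeps the identical requests of \cite{VAM}, and includes Poisson arrivals.

\subsection{Scaling and event-driven model}

We measure rates in units of $\lambda$, time in units of $\lambda/a$, and work in units of $\lambda^2/a$. The growth rates become $\al_i$. Interarrival times and sizes become $\eps A_j$ and $\eps S_j$, where
\[
\eps=a/\lambda^2 .
\]
The \emph{fluid limit} is $\eps\to0$ with $\al$ and $B$ fixed. It covers $\lambda\to\infty$ with $\alpha$ fixed, as well as with $\alpha$ proportional to $\lambda$. We always take $\eps\le1$.

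Let $X(t)=\sum_jS_j\ind\{A_1+\cdots+A_{j-1}\le t\}$ and $X^\eps(t)=\eps X(t/\eps)$. A \emph{cycle} starts when a request finds the batch queue empty. If the vector of admission rates is then $v$, with total $s=\one'v$, the backlog $t$ time units later is
\begin{equation}\label{eq:delta}
\delta(t)=X^\eps(t)-st-t^2/2,\qquad 0\le t\le T.
\end{equation}
Here the \emph{cycle period} $T$ is the first zero of the right side. It is followed by an idle period of length $J$. We write
\[
H=\int_0^T\delta(t)\,dt,\qquad W_i=v_iT+\al_iT^2/2
\]
for the aggregate queueing time and the work admitted to node $i$. Note that $\sum_iW_i=X^\eps(T)$.

The number of requests in a cycle is a stopping time for the pairs $(A_j,S_j)$. Successive cycles can therefore be built from independent copies $X_0,X_1,\ldots$ of $X$. The rates $V(k)\in\R^n_+$ at the start of cycle $k$ form a Markov chain, with
\begin{equation}\label{eq:V}
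V(k+1)=B\big(V(k)+\al\,T(k)\big),\qquad s(k)=\one'V(k).
\end{equation}

\subsection{Queueing time and load shares}

Following \cite{VAM}, the \emph{queueing time} $D^\eps(t)$ of the batch queue is the integral of its backlog over $[0,t]$, divided by the work that arrived in $[0,t]$. The \emph{load share} $\theta_i^\eps(t)$ is the fraction of that work admitted to node $i$ by time $t$.

\subsection{The deterministic model}

Replacing $X^\eps(t)$ by $t$ in \eqref{eq:delta} gives the period $\tau(v)=2(1-\one'v)_+$. This is the model of \cite{VAM}, observed just after each backoff. The positive part means that the backoff is repeated if the total rate still exceeds the arrival rate. Define
\[
f_0(v)=Bv,\qquad f_1(v)=B\big(v+\al\,\tau(v)\big).
\]
The map $v\mapsto v+\al\,\tau(v)$ reflects the half-space $\one'v<1$ orthogonally in its boundary and fixes the other half-space, so it is nonexpansive. Hence $f_0$ and $f_1$ are contractions with ratio $b$. This is a geometric version of the symmetrization used in \cite{VAM,Ren2}.

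The deterministic model iterates $f_1$. Its equilibrium period and its fixed point $v^*$ are given by
\begin{equation}\label{eq:star}
K=\sum_i\frac{\al_i\beta_i}{1-\beta_i},\qquad T^*=\frac{2}{1+2K},\qquad v_i^*=\frac{\al_i\beta_iT^*}{1-\beta_i},\qquad s^*=\one'v^*=1-\frac{T^*}{2}.
\end{equation}
Its long-run queueing time and load shares are
\[
D^*=\frac{(T^*)^2}{12},\qquad \theta_i^*=\frac{\al_iT^*}{2}\,\frac{1+\beta_i}{1-\beta_i}.
\]

\section{AIMD Admission Control in the Fluid Limit}\label{sec:aimd}

The traffic will enter the limit only through
\[
R=\inf_{t>0}\frac{X(t)}{t}=\inf_{m\ge1}\frac{S_1+\cdots+S_m}{A_1+\cdots+A_m},\qquad p(s)=\Prob(R>s).
\]
By the strong law, $0<R\le1$ almost surely. For $s<1$, $p(s)$ is the probability that a queue started by one request and drained at constant rate $s$ never empties. In particular, $p(s)=1$ if and only if $\Prob(S>sA)=1$. Let $c_-$ and $c_+$ be the infimum and supremum of $p(s)/(1-s)$ over $0\le s<1$.

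\begin{lemma}\label{lem:p}
We have $0<c_-\le1\le c_+<\infty$, and $p$ is H\"older continuous with exponent $1/3$. If $S$ is exponential, then $p(s)=(1-s)_+$. If $S\equiv1$, then $c_-=1$.
\end{lemma}

\begin{proof}
Fix $s<1$. Let $Z_m=\sum_{j\le m}(S_j-sA_j)$ and $Y=\inf_{m\ge1}Z_m$, so that $p(s)=\Prob(Y>0)$. We have
\[
Y=S_1-sA_1-M(s),\qquad M(s)=\sup_{m\ge1}(Z_1-Z_m).
\]
The variable $M(s)$ is independent of $(A_1,S_1)$ and distributed as $(-Y)_+$. It is convex and nondecreasing in $s$. Kingman's bound \cite{Kingman} gives $\E M(s)\le\operatorname{Var}(S-sA)/(2(1-s))$. Taking expectations, we obtain
\begin{equation}\label{eq:Yplus}
\E Y_+=1-s.
\end{equation}
For exponential $S$, the lack of memory gives $\E Y_+=p(s)$. For $S\equiv1$, we have $Y_+\le1$ and so $p(s)\ge1-s$. In general, $\E Y_+\ge\Prob(M(s)=0)\,\E(S-A)_+\ge p(s)\,\E(S-A)_+$, which gives $c_+<\infty$. Also $p(0)=1$, so $c_-\le1\le c_+$.

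Next, let $U(x)$ be the expected number of $m\ge0$ with $Z_m=\min_{0\le l\le m}Z_l\ge-x$. Splitting the walk at its last overall minimum gives $\Prob(M(s)\le x)=p(s)U(x)$. Choose $s_0<1$ and $d>0$ with $\Prob(S-s_0A\le-d)\ge d$. For $s\ge s_0$, each index counted by $U(x)$ is followed with probability at least $d$ by a drop of at least $d$. At most $1+x/d$ such drops can occur, so $U(x)\le(1+x/d)/d$. By \eqref{eq:Yplus},
\[
1-s\le\E\big[S_1\ind\{M(s)\le S_1\}\big]=p(s)\,\E[S\,U(S)]\le Cp(s).
\]
For $s<s_0$ we have $p(s)\ge p(s_0)>0$. Thus $c_->0$.

Finally, for $0<h\le(1-s)/2$, convexity gives
\[
\E[M(s+h)-M(s)]\le\frac{2h}{1-s}\,\E M\Big(\frac{1+s}{2}\Big)\le\frac{Ch}{(1-s)^2}.
\]
If $S$ has a bounded density, it follows that $p(s)-p(s+h)\le Ch(1-s)^{-2}$. If $S\equiv1$ and $s>0$, then $p(s)=\Prob(A_1<(1-M(s))_+/s)$, and the difference is at most $Chs^{-2}(1-s)^{-2}$. When $1-s\le2h^{1/3}$, we use $p(s)\le c_+(1-s)$ instead. When $S\equiv1$ and $s\le h^{1/3}$, we use $1-p(s+h)\le s+h$. For every $h\le1$, one of these bounds gives $p(s)-p(s+h)\le Ch^{1/3}$.
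\end{proof}

The next lemma shows that a cycle either follows the deterministic parabola or collapses to a point.

\begin{lemma}\label{lem:cycle}
Consider one cycle with initial total rate $s_\eps\ge0$.
\begin{itemize}
\item[i.)] On every path with $X(t)/t\to1$, if $\eps\to0$ and $s_\eps\to s\ne R$, then
\[
T\to T_0=2(1-s)_+\ind\{R>s\},\qquad H\to T_0^3/12,\qquad J\to0.
\]
\item[ii.)] The variable $\Gamma=\sup_{t\ge0}X(t)/(1+t)$ has a finite fourth moment. For all $\eps$ and all initial rates, $T\le2\Gamma+1$ and $H+\sum_iW_i\le C(1+\Gamma^3)$.
\end{itemize}
\end{lemma}

\begin{proof}
i.) We have $X^\eps(t)\to t$ uniformly on bounded intervals. The right side of \eqref{eq:delta} thus converges in the same sense to $(1-s)t-t^2/2$, and $\limsup T\le2(1-s)_+$.

If $R<s$, choose $t_0$ with $X(t_0)<st_0$. Then $T\le\eps t_0$ for small $\eps$. If $R>s$, the bound $X^\eps(t)\ge Rt$ excludes zeros in $[0,R-s]$ for small $\eps$. Uniform convergence excludes zeros in $[R-s,\,2(1-s)-\zeta]$ for each $\zeta>0$. So $T\to T_0$ in both cases. Integration gives the limit of $H$, and $J\to0$ because $X^\eps$ is constant on $[T,T+J)$.

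ii.) We have
\[
\Gamma\le\sup_m\frac{S_1+\cdots+S_m}{m}\cdot\sup_m\frac{m}{1+A_1+\cdots+A_{m-1}}.
\]
The two factors are independent. The first is in $L^4$ by Doob's inequality for reversed martingales. The second exceeds $x\ge4$ with probability at most $\sum_{m>x}\Prob(A_1+\cdots+A_{m-1}<m/4)$, which decays exponentially in $x$ by Chernoff's bound. Now $T^2/2\le X^\eps(T)\le\Gamma(1+T)$ gives $T\le2\Gamma+1$. The last bound follows from $H\le TX^\eps(T)$.
\end{proof}

Let $R_0,R_1,\ldots$ be independent copies of $R$. We define the \emph{limit model} as \eqref{eq:V} with
\begin{equation}\label{eq:limit}
T(k)=\tau(V(k))\,\ind\{R_k>s(k)\}.
\end{equation}
It applies $f_1$ with probability $p(s(k))$, and otherwise applies the false start $f_0$. Our first main result justifies its name.

\begin{theorem}\label{thm:limit}
Under Assumption~\ref{ass}, the following hold for every tuning.
\begin{itemize}
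\item[i.)] For fixed $V(0)$, the sequence $(V(k),T(k),H(k),J(k))_{k\ge0}$ converges in distribution, as $\eps\to0$, to the sequence $(V(k),T(k),T(k)^3/12,0)_{k\ge0}$ of the limit model.
\item[ii.)] The limit model has a unique stationary law $\Pi$, and converges to it in distribution from every initial state.
\item[iii.)] With expectations taken in the stationary limit model, let
\begin{equation}\label{eq:D}
D=\frac{\E T^3}{12\,\E T},\qquad \theta_i=\frac{\E[V_iT+\al_iT^2/2]}{\E T}.
\end{equation}
For each $\zeta>0$ there is $\eps_0>0$ such that, for $\eps<\eps_0$ and every initial state, almost surely
\[
\limsup_{t\to\infty}|D^\eps(t)-D|\le\zeta,\qquad \limsup_{t\to\infty}|\theta_i^\eps(t)-\theta_i|\le\zeta .
\]
\end{itemize}
\end{theorem}

\begin{proof}
i.) Use the same copies $X_k$ for all $\eps$, and compute $R_k$ from $X_k$. By Lemma~\ref{lem:p}, $R_k$ has no atoms. It is independent of the limiting $s(k)$, so $R_k\ne s(k)$ almost surely. Lemma~\ref{lem:cycle} and induction on $k$ give almost sure convergence.

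ii.) The ball $\mathcal V=\{v\in\R^n_+:\|v\|\le r\}$ is invariant for every $r\ge2b/(1-b)$. Since $p$ is continuous, the chain is Feller and has a stationary law on $\mathcal V$.

Drive two copies in $\mathcal V$ by the same $R_k$. At distance $d$, they select different maps with probability at most $Cd^{1/3}$. Otherwise their distance contracts by the factor $b$. So there is $d_0>0$ such that, from distance at most $d_0$, they select the same maps forever with probability at least $1/2$.

On the event $R_k>1-\zeta$, each copy satisfies $\|V(k+1)-f_1(V(k))\|\le2\zeta$. After $m$ consecutive such events, both are within $2rb^m+2\zeta/(1-b)$ of $v^*$. We choose $m$ and $\zeta>0$ to make this less than $d_0/2$. From any pair of states, the distance therefore tends to zero with probability at least $p(1-\zeta)^m/2>0$. By L\'evy's zero--one law it does so almost surely. Since $r$ is arbitrary, ii.) follows. Note that $\E T>0$ in stationarity. Otherwise $V=0$, and then \eqref{eq:limit} gives $T=2$.

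iii.) Let $P_\eps$ and $P$ be the transition kernels of the system and of the limit model. Let $Q$ be one of the cycle quantities $H,W_1,\ldots,W_n$. Denote its mean, given initial rates $v$, by $q_\eps(v)$ in the system and $q(v)$ in the limit model. These means are uniformly bounded, and $q$ is continuous. By Lemma~\ref{lem:cycle} and dominated convergence, $q_\eps(v_\eps)\to q(v)$ whenever $v_\eps\to v$. Hence $q_\eps\to q$ uniformly on compact sets. In the same way, $P_\eps f\to Pf$ uniformly on compact sets for bounded continuous $f$.

Fix a countable uniformly dense family $\mathcal F$ of continuous functions with compact support. Let $\nu_N$ be the empirical law of $V(0),\ldots,V(N-1)$. For fixed $\eps$, almost surely as $N\to\infty$,
\begin{equation}\label{eq:emp}
\limsup\int\|v\|\,d\nu_N\le C,\qquad \int(P_\eps f-f)\,d\nu_N\to0\ \ (f\in\mathcal F),\qquad \frac1N\sum_{k<N}Q(k)-\int q_\eps\,d\nu_N\to0 .
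\end{equation}
The first relation follows from $\|V(k+1)\|\le b(\|V(k)\|+2\Gamma_k+1)$ with i.i.d.\ $\Gamma_k$, and its constant depends on neither $\eps$ nor $V(0)$. The other two are the strong law for martingale differences bounded in $L^{4/3}$ \cite[Theorem~2.18]{HH}.

We claim that, for small $\eps$, all limit points of $N^{-1}\sum_{k<N}Q(k)$ are within any prescribed distance of $\int q\,d\Pi$, on every path satisfying \eqref{eq:emp}. If not, we can select $\eps_m\to0$ and empirical laws $\nu^m$ with bounded first moments, such that $\int(P_{\eps_m}f-f)\,d\nu^m\to0$ for each $f\in\mathcal F$, while $\int q_{\eps_m}d\nu^m$ stays away from $\int q\,d\Pi$. The laws $\nu^m$ are tight. Every limit point is stationary for $P$, and so equals $\Pi$. Then $\int q_{\eps_m}d\nu^m\to\int q\,d\Pi$, a contradiction.

At the end of a cycle, $D^\eps$ and $\theta^\eps_i$ are the accumulated sums of $H$ and $W_i$, divided by that of $\sum_jW_j$. In the limit model $\sum_jW_j=T$, which gives \eqref{eq:D}. Intermediate times are covered because numerators and denominators are nondecreasing in $t$.
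\end{proof}

False starts can be removed by a small change to the policy. Under a \emph{guard interval} of length $h$, clearances in the first $h$ time units of a cycle are ignored. The rates keep increasing during that interval, and unused capacity is lost. The backoff takes place at the first time $T\ge h$ at which the batch queue is empty.

\begin{proposition}\label{prop:guard}
Let $h=h(\eps)\le1$ satisfy $h\to0$ and $h/\eps\to\infty$. With this guard interval, Theorem~\ref{thm:limit} holds with the deterministic model as the limit model, so that $D=D^*$ and $\theta_i=\theta_i^*$.
\end{proposition}

\begin{proof}
The lost capacity is at most $sh+h^2/2$. It is added to the right side of \eqref{eq:delta}, and it changes each $W_i$ by at most the same amount. So $\limsup T\le2(1-s)_+$ as before. Since $h/\eps\to\infty$, we have $X^\eps(t)/t\to1$ uniformly over $t\ge h$, which gives the matching lower bound. Lemma~\ref{lem:cycle}~i.) thus holds with $T_0=2(1-s)_+$. Part ii.) holds with $\Gamma+1$ in place of $\Gamma$, because $(T^2-h^2)/2\le X^\eps(T)$. The limit model now iterates the contraction $f_1$, whose only stationary law is the point mass at $v^*$. The proofs of parts i.) and iii.) of Theorem~\ref{thm:limit} then apply unchanged.
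\end{proof}

The rest of the paper concerns the original policy, without a guard interval.

\section{Resource Allocation Control}\label{sec:alloc}

In \cite{VAM}, node $i$ serves its own queue $w_i$ during cycle $k$ at rate $\gamma_i(k)=V_i(k)+\sqrt{2\al_iw_i(k)}$. Put $x_i(k)=\sqrt{2w_i(k)/\al_i}$. At time $t$ of the cycle, the node queue equals $\al_i(x_i(k)-t)^2/2$. All nodes therefore obey the same recursion,
\begin{equation}\label{eq:x}
x(k+1)=|x(k)-T(k)|.
\end{equation}
At the deterministic equilibrium, this map is an isometry of $[0,T^*]$, so differences between initial values in that interval persist forever. For i.i.d.\ nonlattice periods with finite mean, \eqref{eq:x} is a reflected random walk, whose trajectories are known to merge; see \cite[Proposition~4.4]{PW}, where the result is credited to Leguesdron and Benda. Our periods are dependent, and given the past each has at most one nonzero value. A different argument is needed.

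\begin{theorem}\label{thm:sync}
Let Assumption~\ref{ass} hold, and suppose that $\Prob(S>sA)<1$ for every $s>0$, as is the case for Poisson arrivals and for exponential sizes. In the limit model, for every tuning and every $V(0)$, almost surely any two nonnegative solutions of \eqref{eq:x} satisfy $x(k)-\tilde x(k)\to0$. In particular,
\[
\frac{w_i(k)}{\al_i}-\frac{w_j(k)}{\al_j}\to0\qquad\text{for all }i,j.
\]
\end{theorem}

\begin{proof}
Merging nodes with equal $\beta_i$ does not change the periods, so we assume that the $\beta_i$ are distinct. Let
\[
F_0(v,x)=(Bv,x),\qquad F_1(v,x)=(f_1(v),|x-\tau(v)|).
\]
For a finite binary word $\mathsf w$, let $F_{\mathsf w}$ apply the corresponding maps in the order in which they are written. The main part of the proof is the following claim.

\smallskip
\emph{Claim. From every $(v,x)$, suitable words make the second coordinate arbitrarily small.}
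\smallskip

Suppose not. The closure $\mathcal O$ of the orbit of some point is then compact and invariant, and its second coordinate is at least some $\rho>0$.

\emph{Step 1: local isometries.} Put $\kappa=2/(1-b)$. Along any word, the second coordinates of the trajectories from $(v,x)$ and $(\tilde v,x)$ differ by at most $\kappa\|v-\tilde v\|$. Let $\Lambda(v,x)$ be the limit of the second coordinate of $F_1^{2m}(v,x)$ as $m\to\infty$. This limit exists because $x\mapsto|x-T^*|$ is nonexpansive, its orbits are eventually $2$-periodic, and $\sum_k|\tau(f_1^k(v))-T^*|<\infty$. Define
\[
\phi_{\mathsf w}(x)=\Lambda(F_{\mathsf w}(v^*,x)),\qquad \mathcal X=\{x:(v^*,x)\in\mathcal O\}.
\]
The set $\mathcal X$ is nonempty, compact, and invariant under every $\phi_{\mathsf w}$. Along trajectories in $\mathcal O$ we have $|x(k)-T(k)|\ge\rho$, so the interval of radius $\rho$ around $x(k)$ is never folded. Hence every composition of maps $\phi_{\mathsf w}$ is an isometry on $[x-\rho,x+\rho]$, for each $x\in\mathcal X$.

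\emph{Step 2: each $x\in\mathcal X$ has infinitely many images.} Write
\[
(v^*+e_m,x_m)=F_1^m(F_0(v^*,x)),\qquad \tau_m=\tau(v^*+e_m).
\]
Then $e_0=-T^*B\al\ne0$ and $\|e_m\|\le b^{m+1}T^*$. The only preimages of $v^*$ under $f_1$ are $v^*$ and $v^*+T^*\al$, and the latter is at distance $T^*$ from $v^*$. So $e_m\ne0$ for all $m$. For large $m$,
\[
e_{m+1}=\Psi e_m,\qquad \Psi=B(I-2\al\one'),\qquad \tau_m=T^*-2\,\one'e_m .
\]
Since $\tau_m\to T^*>0$, the inequality $x_m\le\tau_m$ holds infinitely often. For large $m$ it implies $x_{m+1}\le\tau_m-\rho\le\tau_{m+1}$. Thus eventually $x_{m+1}=\tau_m-x_m$.

As $\|\Psi\|\le b$, we may define $\ell(e)=-2\,\one'(I+\Psi)^{-1}e$. The numbers $\xi_m=x_m-\ell(e_m)$ eventually satisfy $\xi_{m+1}=T^*-\xi_m$. They are then $2$-periodic, and lie in $\mathcal X$ because $e_m\to0$.

If $\one'\Psi^ke=0$ for $0\le k<n$, then $\Psi^ke=B^ke$ for these $k$, and a Vandermonde determinant shows that $e=0$. Since $(I+\Psi)^{-1}$ commutes with $\Psi$, there is $c>0$ with $\max_{0\le k<n}|\ell(\Psi^ke)|\ge c\|e\|$ for all $e$. As $\|e_m\|$ decreases, we get $|\ell(e_m)|\ge c\|e_m\|$ for infinitely many $m$. We may take these $m$ large and of equal parity, with $\xi_m=\xi$.

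Choose $j$ with $\kappa b^j<c$. For these $m$, the point
\[
\phi_{01^m0^j}(x)=\Lambda\big(B^j(v^*+e_m),\,\xi+\ell(e_m)\big)
\]
is within $\kappa b^j\|e_m\|$ of $\phi_{0^j}(\xi+\ell(e_m))$. By Step~1, the latter is at distance exactly $|\ell(e_m)|$ from $\phi_{0^j}(\xi)$. So these images of $x$ converge to $\phi_{0^j}(\xi)$ without being equal to it.

\emph{Step 3: contradiction.} Take a minimal nonempty closed subset $\mathcal X_0$ of $\mathcal X$ that is invariant under all $\phi_{\mathsf w}$. By Step~2 it has an accumulation point $x$. By minimality, the images of $x$ under compositions are dense in $\mathcal X_0$. So there are compositions $\phi,\psi$ for which $x,\phi(x),\psi(x)$ are distinct and within $\rho/2$ of $x$.

One of $\phi$, $\psi$ and $\phi\circ\psi$ preserves orientation near $x$, and acts on $[x-\rho,x+\rho]$ as a translation by some $d$ with $0<|d|\le\rho$. Then $x+d\in\mathcal X$. The same map is an isometry on the overlapping interval around $x+d$, so it is the same translation there. By induction $x+md\in\mathcal X$ for all $m\ge1$. This contradicts compactness and proves the claim.

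\emph{Step 4: merging.} Fix $r\ge2$, and let $\mathcal I(k)\subset[0,r]$ be the image of $[0,r]$ after $k$ steps of \eqref{eq:x}. The pair $(V(k),\mathcal I(k))$ is a Feller chain on a compact space, and the length $|\mathcal I(k)|$ is nonincreasing. Let $L(v,\mathcal I)$ be the expected total loss of length from the state $(v,\mathcal I)$. It is lower semicontinuous, being an increasing limit of continuous functions.

If $|\mathcal I|>0$, the claim provides a word taking the midpoint of $\mathcal I$ below $|\mathcal I|/2$. This word must shorten the interval. The chain realizes it with positive probability, because $0<p(s)<1$ for $0<s<1$, the maps $F_0$ and $F_1$ agree for $s\ge1$, and $F_0$ has no effect when $v=0$. Hence $L>0$ whenever $|\mathcal I|>0$, and $L$ has a positive minimum on $\{|\mathcal I|\ge\zeta\}$ for each $\zeta\in(0,r]$. On the other hand,
\[
\E L(V(k),\mathcal I(k))=\E\big[|\mathcal I(k)|-\lim_l|\mathcal I(l)|\big]\to0.
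\]
So $|\mathcal I(k)|\to0$ in probability, and by monotonicity almost surely. The statement about $w_i$ follows because solutions of \eqref{eq:x} are bounded.
\end{proof}

\section{Queueing Time Calculation}\label{sec:time}

We now evaluate \eqref{eq:D}. Throughout this section the limit model is stationary and indexed by $k\in\mathbb Z$. Iterating \eqref{eq:V} gives
\begin{equation}\label{eq:series}
V_i(k)=\al_i\sum_{l\ge1}\beta_i^l\,T(k-l),\qquad s(k)=\sum_{l\ge1}g_l\,T(k-l),\qquad g_l=\sum_i\al_i\beta_i^l .
\end{equation}
Note that $g_0=1$ and $\sum_{l\ge1}g_l=K$. We first decide when the deterministic predictions are correct.

\begin{theorem}\label{thm:dichotomy}
Under Assumption~\ref{ass}, the following hold for every tuning.
\begin{itemize}
\item[i.)] If $\Prob(S>s^*A)=1$, then $\Pi$ is the point mass at $v^*$, $D=D^*$, and $\theta_i=\theta_i^*$ for all $i$.
\item[ii.)] Otherwise $D>D^*$, and $\theta_i/\theta_i^*=\chi(\beta_i)$ for a strictly decreasing function $\chi$ common to all nodes.
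\end{itemize}
\end{theorem}

\begin{proof}
In case i.), $p(s^*)=1$. So $v^*$ is absorbing, and the uniqueness of $\Pi$ gives the result.

For ii.), Herglotz's theorem provides a finite measure $\sigma$ on $(-\pi,\pi]$ with $\E[T(0)T(l)]=\int\cos(l\omega)\,\sigma(d\omega)$. Suppose that $\sigma$ is concentrated at $0$. Then $T(k)=T(0)$ for all $k$, and $s(0)=KT(0)$. The value $T(0)=0$ is impossible, since $s(0)=0$ forces $T(0)=2$. So $T(0)=2(1-KT(0))$, which gives $T(0)=T^*$ and $s(0)=s^*$ almost surely. This requires $p(s^*)=1$, which is case i.). Hence $\sigma$ has mass away from $0$.

By \eqref{eq:D} and \eqref{eq:series},
\[
\theta_i=\frac{\al_i}{2\,\E T}\sum_{l\in\mathbb Z}\beta_i^{|l|}\,\E[T(0)T(l)].
\]
Summing the series gives $\theta_i=\theta_i^*\chi(\beta_i)$, where
\[
\chi(\beta)=\frac{1}{T^*\,\E T}\int\Big(1+\frac{4\beta}{(1-\beta)^2}\sin^2\frac{\omega}{2}\Big)^{-1}\sigma(d\omega)
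\]
is strictly decreasing on $[0,1)$. Both sets of shares sum to one, so
\[
1=\sum_i\theta_i^*\chi(\beta_i)<\chi(0)=\frac{\E T^2}{T^*\,\E T}.
\]
The Cauchy--Schwarz inequality now yields $12D\ge(\E T^2/\E T)^2>(T^*)^2$.
\end{proof}

To find the size of the error, we need a classical result on reciprocal power series.

\begin{theorem}[Kaluza \cite{Kaluza}]\label{thm:kaluza}
Let $g_0=1$, $g_l>0$ and $g_l^2\le g_{l-1}g_{l+1}$ for $l\ge1$. Then the numbers $r_j$ defined by $g_l=\sum_{j=1}^lr_jg_{l-j}$, $l\ge1$, are nonnegative.
\end{theorem}

Our main estimate follows. Recall that $c_-$ and $c_+$ depend only on the laws of $A$ and $S$.

\begin{theorem}\label{thm:sqrt}
Under Assumption~\ref{ass}, for every number of nodes and every tuning,
\begin{equation}\label{eq:sqrt}
\frac{T^*}{8c_+}\le D\le\frac{T^*}{c_-}.
\end{equation}
If $S$ is exponential, then $T^*/8\le D\le T^*$, and neither constant can be improved.
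\end{theorem}

\begin{proof}
Put $y(k)=1-s(k)$ and $z=(\E y_+^2)^{1/2}$. Given the past, $T$ equals $2y$ with probability $p=p(1-y)$, and is zero otherwise. Therefore
\begin{equation}\label{eq:Dy}
D=\frac{\E[y_+^3p]}{3\,\E[y_+p]},\qquad c_-z^2\le\E[y_+p]=\frac{\E T}{2}\le c_+z^2 .
\end{equation}

\emph{Lower bound.} Both $y_+^2$ and $y_+p$ are nondecreasing functions of $y$, so their covariance is nonnegative. Thus $D\ge z^2/3$. By \eqref{eq:series},
\[
1=\E y+K\,\E T\le z+2Kc_+z^2.
\]
Since $2K=2/T^*-1$ and $c_+\ge1$, this gives
\begin{equation}\label{eq:z}
\frac{2c_+z^2}{T^*}\ge1-z+z^2\ge\frac34 ,
\end{equation}
and the lower bound follows.

\emph{Upper bound.} The sequence $g_l$ in \eqref{eq:series} satisfies the hypotheses of Theorem~\ref{thm:kaluza}, by the Cauchy--Schwarz inequality. Summing the relations that define $r_j\ge0$ gives $K=(1+K)\sum_jr_j$. Hence
\[
\sum_{j\ge1}r_j=1-\eta,\qquad \eta=\frac{1}{1+K}\le T^*.
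\]
Substituting the same relations in \eqref{eq:series} gives $s(k)=\sum_jr_j\,(s(k-j)+T(k-j))$. Equivalently,
\begin{equation}\label{eq:scalar}
y(k)-\eta=\sum_{j\ge1}r_j\,\big(y(k-j)-T(k-j)\big).
\end{equation}
When $T>0$ we have $y-T=-y<0$, so $(y-T)_+=y_+\ind\{T=0\}$. The function $x\mapsto x_+^3$ is convex and vanishes at zero, and the weights in \eqref{eq:scalar} are nonnegative with sum below one. Jensen's inequality and stationarity give
\[
\E(y-\eta)_+^3\le\E[y_+^3(1-p)].
\]
Consequently $\E[y_+^3p]\le\E[y_+^3-(y-\eta)_+^3]\le3\eta z^2$. By \eqref{eq:Dy}, $D\le\eta/c_-$.

\emph{Sharpness.} Let $S$ be exponential. Then $p=y_+$, $c_\pm=1$ and $\E y_+^4=3Dz^2$.

First take all $\beta_i=\beta$. Then $r_1=\beta$, the other $r_j$ vanish, and $\eta=1-\beta$. Now \eqref{eq:scalar} gives the identity $\E(y-\eta)_+^3=\beta^3(\E y_+^3-\E y_+^4)$. Using $y_+^3-(y-\eta)_+^3\ge3\eta y_+^2-3\eta^2y_+$ and $1-\beta^3\le3\eta$, we obtain
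\[
3Dz^2\ge3\eta z^2-3\eta^2z-3\eta\,\E y_+^3 .
\]
By Cauchy--Schwarz, $\E y_+^3\le z^2\sqrt{3D}$. So $D/\eta\ge1-\eta/z-\sqrt{3D}$. We have $D\le\eta$, and $z^2\ge3\eta/8$ by \eqref{eq:z}. Since $T^*/\eta=2/(1+\beta)$, it follows that $D/T^*\to1$ as $\beta\to1$.

Next take $n=2$, $\al=(\zeta,1-\zeta)$ and $(\beta_1,\beta_2)=(1/(1+\zeta),\zeta)$, and let $\zeta\to0$. Then $K=1+\zeta$ and $T^*\to2/3$. By \eqref{eq:series}, $V_1\le2$ and $V_2\le2\zeta$. The increment of $V_1$ over a cycle is $\zeta(T-V_1)/(1+\zeta)$. Stationarity of $(V_1-1/2)^2$ therefore gives
\[
\E\big[(V_1-\tfrac12)\,\big(2(1-V_1)_+^2-V_1\big)\big]=O(\zeta).
\]
The function $2(1-v)_+^2-v$ vanishes at $1/2$ and has slope at most $-1$. Hence $\E(V_1-1/2)^2=O(\zeta)$. So the bounded variable $y$ tends to $1/2$ in probability, $D\to1/12$, and $D/T^*\to1/8$.
\end{proof}

Three consequences deserve mention.
\begin{itemize}
\item[1)] Since $T^*=\sqrt{12D^*}$, the queueing time $D$ is of the order of $\sqrt{D^*}$.
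\item[2)] The error factor satisfies $D/D^*\ge3/(2c_+T^*)$. It diverges even if only one node lets its $\beta_i$ tend to one.
\item[3)] With Poisson arrivals and unequal $\beta_i$, a tuning computed from the deterministic model to achieve a given load split misses that split, even in the limit $\eps\to0$.
\end{itemize}

For one family of tunings, the queueing time has a closed form.

\begin{proposition}\label{prop:exact}
Let Assumption~\ref{ass} hold with exponential $S$, and let $\beta_i=\beta\le1/2$ for all $i$. Then
\[
D=\frac{(1-\beta)\,(1-2\beta+11\beta^2-5\beta^3+6\beta^4+\beta^5)}{3\,(1+\beta+\beta^2+8\beta^3-\beta^4-\beta^5-\beta^6)} .
\]
\end{proposition}

\begin{proof}
The total rate moves from $s$ to $\beta s$ or $\beta(2-s)$. As $\beta\le1/2$, the interval $[0,1]$ is invariant, so $0\le y\le1$ in stationarity. With $\eta=1-\beta$, we have $y(k+1)-\eta=\pm\beta y(k)$, and the minus sign has probability $y(k)$. Writing $\mu_m=\E y^m$, we get
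\[
\E(y-\eta)^m=\begin{cases}\beta^m\mu_m,& m\text{ even},\\ \beta^m(\mu_m-2\mu_{m+1}),& m\text{ odd}.\end{cases}
\]
These equations close in pairs. Put $\Delta=1+4\beta-\beta^2$. The cases $m=1,2$ give
\begin{equation}\label{eq:mu}
\mu_1=\eta(1+3\beta)/\Delta,\qquad \mu_2=\eta(1+\beta)/\Delta .
\end{equation}
The cases $m=3,4$ then read
\begin{align*}
2\beta^3\mu_4+(1-\beta^3)\mu_3&=\eta^2(1+4\beta^2+\beta^3)/\Delta,\\
(1+\beta)(1+\beta^2)\mu_4-4\mu_3&=-\eta^2(3+\beta+7\beta^2+\beta^3)/\Delta .
\end{align*}
Eliminating $\mu_3$ and using $D=\mu_4/(3\mu_2)$ gives the formula.
\end{proof}

\section{Numerical Example}\label{sec:example}

The example in \cite{VAM} has four nodes, with $\lambda=100$, $\alpha_i=5i$ and $\beta_i=1/2$. Our time unit is then $2$ seconds. Multiplying $\lambda$ and all $\alpha_i$ by a growing common factor keeps this unit and sends $\eps$ to zero.

For exponential sizes, \eqref{eq:mu} and Proposition~\ref{prop:exact} give $\mu_1=5/11$, $\mu_2=3/11$ and $D=27/169$, while $D^*=1/27$. The fraction of false starts is $1-\mu_1$, and the other cycles have mean period $2\mu_2/\mu_1$. Table~\ref{tab} compares the two models. Its entries are exact limiting values, and hold for every interarrival law with finite variance. The queueing time exceeds its prediction by the factor $729/169\approx4.31$.

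\begin{table}[ht]
\centering
\caption{The tuning of \cite{VAM} with exponential request sizes}\label{tab}
\smallskip
\begin{tabular}{|l||c|c|}
\hline
 & deterministic model & fluid limit\\
\hline
Fraction of cycles that are false starts & $0$ & $6/11$\\
Mean period of the other cycles [sec] & $4/3$ & $12/5$\\
Queueing time in the batch queue [sec] & $2/27\approx0.074$ & $54/169\approx0.320$\\
\hline
\end{tabular}
\end{table}

For Poisson arrivals of identical requests, $p(s)$ is the survival probability of a branching process with Poisson offspring of mean $1/s$. Thus $1-p=e^{-p/s}$, and for $0<s<1$,
\[
s=\int_0^1(1-p)^t\,dt\le1-p/2 .
\]
Hence $c_+\le2$, and \eqref{eq:sqrt} gives $T^*/16\le D\le T^*$. If all $\beta_i=0.9$, then $T^*=2/19$, and the limiting queueing time is more than seven times the deterministic prediction.

\section{Conclusion}\label{sec:conclusion}

For renewal traffic satisfying Assumption~\ref{ass}, we have shown that AIMD scheduling triggered by queue clearance has a random fluid limit, which governs its long-run queueing time and load shares. The deterministic queueing time is correct precisely when $S>s^*A$ almost surely. The true normalized value is of order $T^*$ for every tuning, with sharp constants for exponential sizes. A short guard interval recovers the deterministic model, at the price of the synchronization of node queues that false starts produce in the limit under Poisson arrivals. Our limit theorem is for a fixed tuning and gives no rate of convergence in $\eps$. Such a rate, and the best guard interval at a finite arrival rate, remain to be determined.

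\end{document}
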